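# One derivative is almost enough: risk sharing among entropic agents with relative performance concerns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner wants $N$ agents with entropic risk measures, and possibly with relative performance concerns, to share risks driven by a $d$-dimensional Brownian motion. The only risky assets are derivatives of her design, priced in equilibrium. Completing the market takes $d$ of them. We show that one is almost enough. Let $G$ be the gain from completing the market, in units of aggregate risk tolerance. For arbitrary known endowments of finite risk, the planner can commit to a finite sequence of contracts, never more than one at a time, that loses at most $6N\log(1+G)+C$ of this gain. The constant depends only on the risk tolerances. The equilibrium is unique in the BMO class, and each agent's risk is within a logarithmic error of her complete-market risk. The same allocation is an equilibrium, not necessarily the only one, for a single bounded derivative issued at time zero.

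The order $N\log G$ is optimal in the worst case. It remains so with any fixed number $k<\min(d,N-1)$ of derivatives.

## 1 Introduction

A farmer is hurt by a dry summer, a ski resort by a warm winter and a wind farm by a calm autumn. All would gain from sharing these risks, and the usual advice is to create one security for each source of risk. In continuous time this rule goes back to Duffie and Huang [DH85]: with $d$ Brownian motions, it takes $d$ risky securities to complete the market. Conditions under which given payoffs complete the market at their equilibrium prices are found in [AR08], [HMT12] and [Kra15]. One can also count agents, since $N-1$ tailor-made contracts let $N$ agents reach an efficient allocation; see [BEK05] for two agents with monetary risk measures.

Bielagk, Lionnet and dos Reis [BLdR17], following [HPdR10], study a planner who introduces one derivative to agents who compare their trading gains with those of their peers. They aggregate the agents with weights determined by the concern rates, and so identify the equilibrium. Their analysis needs the derivative to complete the market, which limits it to one external risk. We ask what this planner can achieve when there are many external risks and still only one derivative.

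Earlier work suggests that she can achieve little. In mean-variance and Gaussian economies the best linear contracts are leading principal components of the agents' exposures, and the other components stay unshared ([DL95], [AS00]; see also [DJ89]). One such contract may capture only a fraction $1/d$ of the gains from trade. Levine and Zame [LZ02] show that incompleteness matters little to patient agents who can smooth transitory shocks, but there is nothing to smooth when all consumption is terminal. Moreover, incomplete equilibria solve systems of quadratic backward stochastic differential equations (BSDEs), and general systems of this kind can fail to have solutions [FdR11]. The existence results closest to our setting assume small data [KXŽ15] or smooth Markovian data [ESX22]. Both take the traded asset as given, and the second leaves uniqueness open.

We keep the agents of [BLdR17], with entropic risk measures, and allow any number of Brownian risks and arbitrary path-dependent endowments of finite risk. We leave out their exogenous stock. The planner knows the agents' characteristics and can commit to a rule for listing contracts. She cannot make transfers, set prices or force trades.

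**Methodology and content of the paper.** Hedging is used only to start our construction. Most of the insurance comes from another source. Agents disagree about which future market they would like to face. If a lottery decides on that market, and a claim on the lottery is traded, then they insure each other against its outcome. An outcome that destroys most gains from trade can be extremely unlikely and still have a sizeable price. The insurance premia are then transfers that cost almost nothing in aggregate. By choosing the lottery in view of past shocks, the planner directs these transfers to the agents who were unlucky.

Several ingredients have precedents. The use of continuation values as transfers comes from repeated games ([BK85], [APS90], [FLM94]). Trade on extrinsic uncertainty is studied in [CS83] and [JT14]. The equilibrium BSDE is that of [KXŽ15] and [ESX22], and we solve it locally by the contraction method of [Tev08]. Our lotteries use Dudley's time change [Dud77]. The counting argument behind the logarithm resembles the halving algorithm of online learning [Lit88].

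**Findings.** Let $G$ be the reduction in aggregated risk that a complete market would bring, and let $L$ be the part of it that an equilibrium fails to deliver. Both are measured in units of aggregate risk tolerance. Theorem 5.1 gives a finite sequence of contracts, traded one at a time, with
$$L\le 6N\log(1+G)+C .$$
The constant does not depend on $d$, the horizon, the endowments or the concern rates. The equilibrium is unique among those with market price of risk and exposures in BMO. It also approximates the complete-market equilibrium agent by agent. If uniqueness is not required, the sequence can be replaced by one derivative with payoff in $[0,1]$.

The captured share of the gains from trade therefore tends to one as the stakes grow. For bounded endowments, the loss in money tends to zero as all agents become proportionally more risk averse.

Theorem 6.2 shows that the order is sharp. For $k<\min(d,N-1)$ there are economies with $G\to\infty$ in which every design with $k$ derivatives has $L\ge c_kN\log(1+G)$. In the worst case, the first derivative reduces the loss from $G$ to order $N\log G$. Further ones leave it logarithmic until their number reaches $\min(d,N-1)$.

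**Organization of the paper.** Section 2 presents the model and Section 3 its BSDE description. Section 4 builds two elementary contracts, and Section 5 combines them to prove the main theorem. Section 6 treats a Gaussian economy and the lower bound. Section 7 concludes. The facts we need about BMO are in Appendix A.

## 2 The model

### 2.1 The market

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, also when $t$ is a stopping time. The interest rate is zero.

A *listing with $k$ derivatives* consists of finitely many stopping times $0=\tau_0\le\dots\le\tau_n=T$ and of $\mathbb R^k$-valued payoffs $H^{D,i}$. Each $H^{D,i}$ is $\mathcal F_{\tau_i}$-measurable, has moments of all orders, and is traded on $(\tau_{i-1},\tau_i]$ in zero net supply. A zero payoff means that the market is closed. The case $n=k=1$ is that of a single derivative issued at time zero.

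A market price of risk $\theta\in\mathcal H_{BMO}$ defines the measure $\mathbb P^\theta$ under which $W^\theta=W+\int\theta\,dt$ is a Brownian motion. On the $i$-th interval the price is
$$B_t=\mathbb E^\theta_t[H^{D,i}],\qquad dB=\kappa\,dW^\theta .$$
Let $\Pi_t$ be the orthogonal projection of $\mathbb R^d$ onto the span of the rows of $\kappa_t$. A predictable strategy $\pi$ is *admissible* if its exposure $\kappa^\top\pi$ is in $\mathcal H_{BMO}$. Its gains are $V(\pi)=\int\langle\kappa^\top\pi,dW^\theta\rangle$. The available exposures are exactly the $\psi\in\mathcal H_{BMO}$ with $\Pi\psi=\psi$.

### 2.2 Preferences and equilibrium

There are $N\ge2$ agents. Agent $a$ has a risk tolerance $\gamma_a>0$, a concern rate $\lambda^a\in[0,1]$ and a real-valued $\mathcal F_T$-measurable endowment $H^a$. With $\tilde\lambda^a=\lambda^a/(N-1)$, her position and risk are
$$\xi^a=H^a+V_T(\pi^a)-\tilde\lambda^a\sum_{b\ne a}V_T(\pi^b),\qquad \rho^a(\xi^a)=\gamma_a\log\mathbb E\big[e^{-\xi^a/\gamma_a}\big].$$

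**Assumption 2.1 (Standing assumption).** $\rho^a(H^a)<\infty$ for every $a$.

**Definition 2.2 (Equilibrium).** An equilibrium of a listing consists of $\theta\in\mathcal H_{BMO}$ and admissible strategies with $\sum_a\pi^a=0$, each of which minimizes its agent's risk given the others. It is *unique* if all equilibria have the same prices and gains processes.

### 2.3 The complete-market benchmark

As in [BLdR17], let $w^a$ be proportional to $1/(1+\tilde\lambda^a)$, with $\sum_aw^a=1$, and put
$$\gamma_R=\sum_aw^a\gamma_a,\qquad H^w=\sum_aw^aH^a,\qquad \rho^w(\xi)=\gamma_R\log\mathbb E\big[e^{-\xi/\gamma_R}\big].$$
In a complete market the pricing measure $\mathbb P^*$ has density proportional to $e^{-H^w/\gamma_R}$. The aggregated risk is $\rho^w(H^w)$, and the positions are
$$\xi^{*,a}=\frac{\gamma_a}{\gamma_R}H^w+\mathbb E^*\Big[H^a-\frac{\gamma_a}{\gamma_R}H^w\Big].$$
The *gain from completing the market* and the *loss* of an equilibrium are
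$$G=\frac{\sum_aw^a\rho^a(H^a)-\rho^w(H^w)}{\gamma_R},\qquad L=\frac{\sum_aw^a\rho^a(\xi^a)-\rho^w(H^w)}{\gamma_R}.$$
Both are nonnegative by Hölder's inequality. A market that is always closed has $L=G$.

**Notation.** Set $\alpha_a=w^a\gamma_a/\gamma_R$. These weights sum to one, and for all concern rates
$$\alpha_a\ge\alpha_*:=\frac{\min_b\gamma_b}{2\sum_b\gamma_b}.$$
Unless stated otherwise, constants depend only on $\alpha_*$. Note that $N\le1/\alpha_*$. For a family $y=(y^a)$ of numbers or vectors we write
$$\bar y=\sum_a\alpha_ay^a,\qquad \hat y^a=y^a-\bar y,\qquad |y|^2=\sum_a\alpha_a|y^a|^2,\qquad |y|_\infty=\max_a|y^a| .$$
Inequalities, addition of scalars and the operator $U_t(y)=-\log\mathbb E_t[e^{-y}]$ act coordinatewise.

With $X^a=H^a/\gamma_a$ and $A_t=U_t(X)$, we have
$$G=U_0(\bar X)-\bar A_0,\qquad -\rho^a(\xi^{*,a})/\gamma_a=U_0(\bar X)+\mathbb E^*[\hat X^a].\tag{2.1}$$
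These quantities are finite. Indeed $|\hat y|_\infty\le\alpha_*^{-1}\max_a(-\hat y^a)$ for $y\in\mathbb R^N$, so
$$e^{-\bar y}(1+|\hat y|_\infty)\le\alpha_*^{-1}\sum_ae^{-y^a}.\tag{2.2}$$

## 3 The agents' optimization and the equilibrium BSDE

From here to the end of Section 5.4 the endowments are bounded, and the horizon $T$ may be a bounded stopping time.

### 3.1 Characterization of equilibria

Given a predictable projection $\Pi$, consider the system
$$dY^a=\tfrac12\big(|Z^a|^2-|\Pi\hat Z^a|^2\big)dt+\langle Z^a,dW\rangle .\tag{3.1}$$
By a *solution* we always mean one with bounded $Y$. In terms of the unshared risk $r^a=(I-\Pi)\hat Z^a$, the drift is
$$\tfrac12|\bar Z|^2+\langle\bar Z,\hat Z^a\rangle+\tfrac12|r^a|^2.\tag{3.2}$$

**Lemma 3.1.** *Let $(Y,Z)$ be a solution on a stochastic interval $[\sigma,\tau]$. Then $Z\in\mathcal H_{BMO}$. For $t\in[\sigma,\tau]$ and $\psi=\Pi\psi\in\mathcal H_{BMO}$,*
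$$Y^a_t\ge U_t\Big(Y^a_\tau+\int_t^\tau\langle\psi,dW^{\bar Z}\rangle\Big),$$
*with equality for $\psi=\phi^a:=-\Pi\hat Z^a$. Moreover $Y_t\ge U_t(Y_\tau)$ and $\bar Y_t\le U_t(\bar Y_\tau)$.*

*Proof.* The bounded process $e^{-2Y^a}$ has drift at least $e^{-2Y^a}|Z^a|^2$, which gives the BMO property. Put $\vartheta=\bar Z+r^a$. By (3.2), the process $Y^a+\int\langle\phi^a,dW^{\bar Z}\rangle$ has differential $\frac12|\vartheta|^2dt+\langle\vartheta,dW\rangle$. Since $\psi-\phi^a$ is orthogonal to $r^a$,
$$\mathbb E_t\exp\Big(-Y_\tau^a-\int_t^\tau\langle\psi,dW^{\bar Z}\rangle\Big)=e^{-Y^a_t}\,\mathbb E^\vartheta_t\exp\Big(-\int_t^\tau\langle\psi-\phi^a,dW^\vartheta\rangle\Big).$$
Jensen's inequality proves the displayed claim. Taking $\psi=0$ gives $Y_t\ge U_t(Y_\tau)$. The last claim follows from the equality case, $\bar\phi=0$ and Hölder's inequality. ∎

We call $(Y,Z)$ a *solution for the payoff $H^D$* on $[\sigma,\tau]$ if $\Pi$ is the projection associated with the price $\mathbb E_t^{\bar Z}[H^D]$. The next result adapts [ESX22, Theorem 3.1] to Definition 2.2.

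**Proposition 3.2.** *The equilibria of a listing correspond to the solutions on $[0,T]$ with $Y_T=X$ that are, on each $[\tau_{i-1},\tau_i]$, solutions for $H^{D,i}$. The prices are those given by $\theta=\bar Z$, and*
$$\frac{1+\tilde\lambda^a}{\gamma_a}V(\pi^a)=-\int\langle\Pi\hat Z^a,dW^{\bar Z}\rangle,\qquad \rho^a(\xi^a)=-\gamma_aY_0^a .$$

*Proof.* Put $\phi^a=(1+\tilde\lambda^a)\kappa^\top\pi^a/\gamma_a$ and $v^a=\int\langle\phi^a,dW^\theta\rangle$. If the market clears, then $\bar\phi=0$ and $\xi^a/\gamma_a=X^a+v^a_T$. The admissible strategies form a vector space. Hence $\pi^a$ is a best response exactly when $\phi^a$ maximizes $U_0(X^a+\int_0^T\langle\psi,dW^\theta\rangle)$ over the available exposures.

Given a solution, take $\theta=\bar Z$ and $\phi^a=-\Pi\hat Z^a$, and recover $\pi^a$ with the pseudo-inverse of $\kappa^\top$. The market clears, and Lemma 3.1 gives optimality.

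Conversely, given an equilibrium, set $Y_t=U_t(X+v_T)-v_t$. Then $Y\ge A$, because an agent would otherwise gain by setting $\phi^a=0$ after $t$ on $\{Y^a_t<A^a_t\}$. Also $\bar Y_t\le U_t(\bar X)$ by Hölder's inequality. So $Y$ is bounded.

Write the positive martingale $e^{Y_0^a-Y^a-v^a}$ as $\mathcal E(-\int\langle Z^a+\phi^a,dW\rangle)$, and let $\mathbb Q^a$ be the measure it defines. The first-order condition for perturbations with bounded gains says that $\int\Pi\,dW^\theta$ is a local $\mathbb Q^a$-martingale. By Girsanov's theorem, $\phi^a=\Pi(\theta-Z^a)$. Averaging gives $\Pi\theta=\Pi\bar Z$, so $\phi^a=-\Pi\hat Z^a$, and Itô's formula yields (3.1). Finally, $dB=\kappa\,dW^{\bar Z}$ and $\sup|B|$ has all moments. Thus $B$ is also the price under $\mathbb P^{\bar Z}$. ∎

### 3.2 The values that the planner can enforce

**Definition 3.3.** A scalar payoff $H^D$ *enforces* $Y$ on $[\sigma,\tau]$ if, for every stopping time $s\in[\sigma,\tau]$, the process $Y$ is the one and only solution for $H^D$ on $[s,\tau]$ with terminal value $Y_\tau$.

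The set $\mathcal K_\sigma$ consists of the initial values $Y_\sigma$ of processes on $[\sigma,T]$ that end at $X$ and are enforced on each interval of some finite subdivision by stopping times.

By Proposition 3.2 and backward induction, each $y\in\mathcal K_0$ comes from a listing with one derivative. Its equilibrium is unique and has risks $-\gamma_ay^a$.

If $Y$ is as in the definition of $\mathcal K_\sigma$, then $Y_s\in\mathcal K_s$ for every stopping time $s\ge\sigma$. We also have three rules.

- **(K1)** If $\sigma\le\tau$ and $y\in\mathcal K_\tau$, then $U_\sigma(y)\in\mathcal K_\sigma$. In particular $A_\sigma\in\mathcal K_\sigma$.
- **(K2)** If $y,y'\in\mathcal K_\sigma$ and $F\in\mathcal F_\sigma$, then $y1_F+y'1_{F^c}\in\mathcal K_\sigma$.
- **(K3)** If $y\in\mathcal K_\sigma$, then $y\ge A_\sigma$ and $\bar y\le U_\sigma(\bar X)$.

For (K1), close the market on $[\sigma,\tau]$, so that each $e^{-Y^a}$ must be a martingale. For (K2), pad the two subdivisions to equal length and paste their times and payoffs along $F$. Rule (K3) follows from Lemma 3.1.

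By (K2), our statements are local. A hypothesis that holds on an event of $\mathcal F_\sigma$ gives the conclusion on that event. An $\mathcal F_\sigma$-measurable object with finitely many values may be treated as a constant.

## 4 Two elementary contracts

### 4.1 Periods in which one contract nearly suffices

Fix $\sigma\le\tau$ and a bounded $\mathcal F_\tau$-measurable scalar $\chi$. Let $\mathbb P^0$ have density $e^{-\chi}/\mathbb E_\sigma[e^{-\chi}]$, and let $W^0$ be the corresponding Girsanov transform of $W$. Consider a process
$$Y^0_t=U_t(\chi)+y+\nu S_t,\qquad S_t=\int_\sigma^t\beta\,\langle u,dW^0\rangle .\tag{4.1}$$
Here $y,\nu$ are bounded, $\mathcal F_\sigma$-measurable and $\mathbb R^N$-valued, with $\bar y=\bar\nu=0$ and $|\nu|=1$. The process $u$ is a predictable unit vector, $\beta\ge0$, and $|S|\le K$ for a constant $K$.

By (3.2), $Y^0$ solves (3.1) with $\Pi=uu^\top$. It has $\hat Z^{0,a}=\nu^a\beta u$, no unshared risk, and $W^0=W^{\bar Z^0}$.

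**Lemma 4.1.** *There are $\varepsilon_0>0$ and $C$, depending only on $K$ and $\alpha_*$, with the following property. If $\eta$ is $\mathcal F_\tau$-measurable and $|\eta|_\infty\le\varepsilon\le\varepsilon_0$, then (3.1) with $\Pi=uu^\top$ has a solution such that*
$$Y_\tau=Y^0_\tau+\eta,\qquad |Y-Y^0|_\infty\le C\varepsilon,\qquad \|Z-Z^0\|\le C\varepsilon .$$
*This solution is enforced by a payoff.*

The norms $\|\cdot\|$ and $[\cdot]$ are those of Appendix A, taken under $\mathbb P^0$.

*Proof.* ▷ *Existence.* Let $f^a(Z)$ be the drift in (3.1) and put $\zeta=Z-Z^0$. We must solve
$$d(Y^a-Y^{0,a})=\big(\langle\bar\zeta,\hat Z^{0,a}\rangle+f^a(\zeta)\big)dt+\langle\zeta^a,dW^0\rangle\tag{4.2}$$
with terminal value $\eta$. Replace $f(\zeta)$ by a given process $g$. The system is then triangular: its weighted average does not contain $\hat Z^0$ and determines $\bar\zeta$. By (A.1) and $\|\hat Z^0\|\le K$, its solution is bounded in both norms by $C(\varepsilon+[g])$. Also
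$$[f(\zeta)-f(\zeta')]\le C(\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|.$$
For small $\varepsilon$ we therefore have a contraction on a ball of radius $C\varepsilon$.

▷ *The payoff.* Set
$$\kappa=|\hat Z|\,u,\qquad B_t=\int_\sigma^t\langle\kappa,dW^{\bar Z}\rangle,\qquad H^D=B_\tau .$$
This payoff has all moments. Since $\kappa$ vanishes only where $\hat Z$ does, $(Y,Z)$ is a solution for $H^D$.

Let $(Y',Z')$ be another solution for $H^D$ on $[s,\tau]$, with $Y'_\tau=Y_\tau$. Primes mark its associated quantities, and norms are now taken on $[s,\tau]$. We have
$$B'_t-B_t=\mathbb E_t^{\bar Z'}\int_t^\tau\langle\kappa,\bar Z-\bar Z'\rangle\,dt'.$$
By (A.1) under $\mathbb P^{\bar Z'}$, the process $B'-B$ is bounded and $\kappa'\in\mathcal H_{BMO}$.

▷ *The second solution is nearly efficient.* The process $R=B-S$ satisfies
$$dR=\langle\kappa,\bar\zeta\rangle dt+(|\hat Z|-\beta)\langle u,dW^0\rangle,\qquad \big||\hat Z|-\beta\big|\le|\hat\zeta| .$$
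So $\mathbb E^0_t[e^{\nu^a(R_\tau-R_t)}]\le e^{C\varepsilon}$ by (A.2). Apply Lemma 3.1 to $Y'$ with the buy-and-hold exposure $\psi=-\nu^a\kappa'$. The resulting position is
$$\chi+\eta^a-\nu^a(R_\tau-R_t)+y^a+\nu^a(B'_t-R_t).$$
Hence $Y'^a_t\ge U_t(\chi)-C\varepsilon+y^a+\nu^a(B'_t-R_t)$. Averaging gives $\bar Y'\ge\bar Y^0-C\varepsilon$, while Lemma 3.1 gives $\bar Y'\le\bar Y^0+\varepsilon$.

Both solutions satisfy
$$\begin{aligned}
d(\bar Y-\bar Y^0)&=\tfrac12(|\bar\zeta|^2+|r|^2)\,dt+\langle\bar\zeta,dW^0\rangle,\\
d\hat Y^a&=\big(\langle\bar\zeta,\hat Z^a\rangle+\tfrac12|r^a|^2-\tfrac12|r|^2\big)dt+\langle\hat Z^a,dW^0\rangle,\\
dB&=\langle\bar\zeta,\kappa\rangle\,dt+\langle\kappa,dW^0\rangle .
\end{aligned}\tag{4.3}$$
The first line shows that $\|\bar\zeta\|$, $\|r\|$, $\|\bar\zeta'\|$ and $\|r'\|$ are at most $C\sqrt\varepsilon$.

▷ *Uniqueness.* Write $\Delta$ for primed minus unprimed quantities. Subtract the two versions of (4.3), and use (A.1) and $\|\hat Z\|=\|\kappa\|\le C$. This gives
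$$\begin{aligned}
\|\Delta\bar Z\|&\le C\sqrt\varepsilon\,(\|\Delta\bar Z\|+\|\Delta r\|),\\
\|\Delta\hat Z\|+\|\Delta\kappa\|&\le C\|\Delta\bar Z\|+C\sqrt\varepsilon\,(\|\Delta\hat Z\|+\|\Delta\kappa\|+\|\Delta r\|).
\end{aligned}$$
Where $\kappa\neq0$, the operator norm of $\Pi'-\Pi$ is at most $|\Delta\kappa|/|\kappa|$. Indeed, it is the sine of the angle between $\kappa$ and $\kappa'$, or $1$ if $\kappa'=0$. Since $|\kappa|=|\hat Z|$, it follows that $|\Delta r|\le|\Delta\hat Z|+|\Delta\kappa|$ everywhere. For small $\varepsilon$, these three inequalities force all differences to vanish. ∎

### 4.2 A traded lottery

The first contract is essentially a bet on which of two continuations the planner will follow. For $q\in(0,1)$ put
$$y\oplus_qy'=(1-q)\hat y+q\hat y'+\log\big((1-q)e^{\bar y}+qe^{\bar y'}\big).$$

**Lemma 4.2.** *If $y,y'\in\mathcal K_\sigma$, then $y\oplus_qy'$ is a uniform limit of elements of $\mathcal K_\sigma$.*

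However inefficient $y'$ may be, the lottery moves the distribution of welfare a fraction $q$ towards it. The aggregate cost is at most $-\log(1-q)$.

*Proof.* Let $Y,Y'$ be the processes behind $y,y'$, and let $\varepsilon>0$. On $\{|y-y'|_\infty\le3\varepsilon\}$, the point $y$ is itself within $9\varepsilon$ of the target. We work on the complement.

Let $s_n$ be the first time at which $Y$ or $Y'$ has moved by $\varepsilon(1-2^{-n})$ in $|\cdot|_\infty$. Since $Y_T=Y'_T$, we have $\sigma=s_0<s_1<\dots<T$. Choose constants $b_n>0$ such that $b_n^2(s_{n+1}-s_n)<1$ has probability at most $2^{-n}$, and let $b=b_n$ on $(s_n,s_{n+1}]$. By the Borel–Cantelli lemma, $\int b^2dt$ diverges at $\lim s_n$. Therefore
$$p_t=\frac{qe^{\bar y'}}{(1-q)e^{\bar y}+qe^{\bar y'}}+\int_\sigma^tb\,dW^1$$
hits $\{0,1\}$ at a time $\tau<\lim s_n$.

Put $F=\{p_\tau=1\}$ and $\chi=\bar y1_{F^c}+\bar y'1_F$. Then
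$$q_t:=\mathbb P^0_t(F)=\frac{p_te^{-\bar y'}}{(1-p_t)e^{-\bar y}+p_te^{-\bar y'}}$$
is a smooth increasing function of $p_t$, and $q_\sigma=q$. So $Y^0_t=U_t(\chi)+(1-q_t)\hat y+q_t\hat y'$ has the form (4.1), with $K$ independent of $\varepsilon$. Its initial value is $y\oplus_qy'$. Its terminal value is within $\varepsilon$ of $Y_\tau1_{F^c}+Y'_\tau1_F\in\mathcal K_\tau$. Lemma 4.1 concludes the proof. ∎

### 4.3 A short hedge

The second contract extracts a small fixed gain from any period in which a closed market is noticeably inefficient.

**Lemma 4.3.** *There is $c_0\in(0,1]$ with the following property. Let $\sigma\le\tau$, $y\in\mathcal K_\tau$ and $x=U_\sigma(y)$. If $U_\sigma(\bar y)\ge\bar x+1$, then some $x'\in\mathcal K_\sigma$ satisfies $x'\ge x$ and $\bar x'\ge\bar x+c_0$.*

*Proof.* Let $x_t=U_t(y)$, and let $s$ be the first time at which $|\hat x_t-\hat x|_\infty=\varepsilon$, capped at $\tau$. Put $\chi=\bar x_s$ and $\eta=\hat x_s-\hat x$. Let $\mu^a$ be the integrand of the martingale $\mathbb E^0_t[\eta^a]$, and set
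$$\mathcal V=\mathbb E^0_\sigma\int_\sigma^s|\mu|^2dt=\sum_a\alpha_a\operatorname{Var}^0_\sigma(\eta^a).$$
Since $x=U_\sigma(x_s)$, the quantity $g=U_\sigma(\chi)-\bar x$ satisfies, for every $a$,
$$g=\log\mathbb E^0_\sigma[e^{-\eta^a}]=-\mathbb E^0_\sigma[\eta^a]+\tfrac12\operatorname{Var}^0_\sigma(\eta^a)+O(\varepsilon^3).$$
Averaging gives $g=\mathcal V/2+O(\varepsilon^3)$, and hence $\mathbb E^0_\sigma[\eta^a]=O(\varepsilon^2)$. For small $\varepsilon$,
$$\mathbb P^0_\sigma(s=\tau)\le e^{U_\sigma(\chi)-U_\sigma(\bar y)}\le e^{g-1}\le\tfrac12 .$$
As $|\eta|_\infty=\varepsilon$ on $\{s<\tau\}$, we get $\mathcal V\ge\alpha_*\varepsilon^2/2-C\varepsilon^4$.

Let $u$ be the direction of a $\mu^a$ that maximizes $\alpha_a|\mu^a|^2$, chosen arbitrarily if $\mu=0$. Then $|\Pi\mu|^2\ge|\mu|^2/N$ for $\Pi=uu^\top$. Apply Lemma 4.1 on $[\sigma,s]$ with $Y^0_t=U_t(\chi)+\hat x$. The solution ends at $x_s\in\mathcal K_s$, so $x'=Y_\sigma$ is in $\mathcal K_\sigma$. Lemma 3.1 gives $x'\ge x$.

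Here $\hat Z^0=0$, so (4.2) and (A.1) give $\|\zeta-\mu\|\le C\varepsilon^2$. Using $\bar\eta=0$ and $\bar\mu=0$, we find
$$U_\sigma(\chi)-\bar x'=\tfrac12\mathbb E^0_\sigma\int_\sigma^s(|\zeta|^2-|\Pi\hat\zeta|^2)\,dt\le\tfrac12\Big(1-\frac1N\Big)\mathcal V+C\varepsilon^3 .$$
Thus $\bar x'-\bar x\ge\alpha_*\varepsilon^2/(4N)-C\varepsilon^3$. It remains to fix $\varepsilon$ small. ∎

## 5 Nearly efficient risk sharing with one derivative

**Theorem 5.1.** *There is a constant $C$, depending only on $\alpha_*$, such that the following holds under Assumption 2.1.*

*i) There is a listing with one derivative whose equilibrium exists, is unique in the sense of Definition 2.2, and satisfies*
$$L\le6N\log(1+G)+C,\qquad |\rho^a(\xi^a)-\rho^a(\xi^{*,a})|\le C\gamma_a\log(2+G)\quad\text{for all }a .$$

*ii) The same positions arise in an equilibrium for a single derivative, traded on all of $[0,T]$, with payoff in $[0,1]$.*

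**Remark 5.2.** The positions themselves are close to the complete-market ones. The variables $\eta^a=(\xi^a-\xi^{*,a})/\gamma_a$ satisfy $\bar\eta=0$ and $\mathbb E^*[e^{-\eta^a}]\le(2+G)^C$. By Markov's inequality,
$$\mathbb P^*\big(\alpha_*|\eta|_\infty\ge C\log(2+G)+x\big)\le Ne^{-x}.$$
If the endowments are bounded and all risk tolerances are multiplied by $\varepsilon\to0$, then $G=O(1/\varepsilon)$. The loss in money, $\gamma_RL$, is then $O(\varepsilon\log(1/\varepsilon))$.

The proof improves the design three times. We first capture a small fraction of the gains, then all but a small fraction, and finally all but a logarithm.

### 5.1 A fixed fraction of the gains

We begin with a normalization. For bounded $\mathcal F_\tau$-measurable $x$,
$$U_\sigma(U_\tau(\bar X)+x)=U_\sigma(\bar X)-\log\mathbb E^*_\sigma[e^{-x}].$$
So we may subtract $U_t(\bar X)$ from $A_t$ and from all elements of $\mathcal K_t$, provided that we replace $\mathbb P$ by $\mathbb P^*$. Rules (K1)–(K3) and Lemmas 4.2 and 4.3 keep their form. We do this until the end of Section 5.4, without changing notation.

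Now $\bar X=0$ and each $e^{-A^a}$ is a martingale. The remaining gain $G_t=-\bar A_t$ is continuous, bounded and nonnegative, with $G_0=G$ and $G_T=0$.

Let $\mathcal D_\sigma$ be the set of bounded $\mathcal F_\sigma$-measurable $x$ such that, for every $\varepsilon>0$, some $y\in\mathcal K_\sigma$ satisfies $y\ge x-\varepsilon$. These sets inherit (K1) and (K2). They are stable under uniform limits and under decreasing $x$. Lemma 4.2 gives
$$x\in\mathcal D_\sigma,\ y\in\mathcal K_\sigma\ \Longrightarrow\ (1-q)\hat x+q\hat y+\bar x+\log(1-q)\in\mathcal D_\sigma ,\tag{5.1}$$
because $(1-q)\hat x+\bar x=(1-q)x+q\bar x$ is increasing in $x$.

**Lemma 5.3.** *Let $c_1=\log\cosh(c_0/2)$. For every integer $n\ge0$ and every $\sigma$, we have $A_\sigma+nc_1\in\mathcal D_\sigma$ on $\{G_\sigma\ge3n\}$.*

*Proof.* The case $n=0$ is (K1). Assume the claim for $n$ and let $G_\sigma\ge3n+3$. Let $\tau$ be the first time after $\sigma$ with $G_\tau=3n$. Choose $y\in\mathcal K_\tau$ with $y\ge A_\tau+nc_1-\varepsilon$. Then $x=U_\sigma(y)\ge A_\sigma+nc_1-\varepsilon$.

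If $U_\sigma(\bar y)\ge\bar x+1$, take $x'$ from Lemma 4.3. By Lemma 4.2, $\mathcal D_\sigma$ contains
$$x\oplus_{1/2}x'=\frac{x+x'}2+\log\cosh\frac{\bar x'-\bar x}2\ge x+c_1 .$$
Otherwise $\bar x>U_\sigma(\bar y)-1\ge\bar A_\sigma+nc_1+2-\varepsilon$. By (5.1), $\mathcal D_\sigma$ then contains
$$\frac{x+A_\sigma}2+\frac{\bar x-\bar A_\sigma}2-\log2\ge A_\sigma+nc_1+1-\log2-\varepsilon .$$
Since $c_1\le1-\log2$, the claim follows for $n+1$. ∎

### 5.2 Threats and their elimination

Recall that $\hat A_s=A_s+G_s$. The statement $\hat A_s-\ell\in\mathcal D_s$ thus says that all gains from trade except $\ell$ can be realized and divided in proportion to risk tolerance. Our aim is to make $\ell$ small.

We often use (5.1) with $q=1-1/h$ and $h\ge2$, in the following form. If $\bar x=0$, $|x-x'|_\infty\le6h$, $\ell$ is scalar and $b\ge0$, then
$$x-\ell\in\mathcal D_s,\quad y\in\mathcal K_s,\quad \hat y\ge x'-b\ \Longrightarrow\ x'-\ell-\log h-6-b\in\mathcal D_s .\tag{5.2}$$

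For $z\in\mathbb Z^N$, a *threat for $z$* at time $s$ is an element $y\in\mathcal K_s$ with $\hat y\ge\hat z-2$. It may be very inefficient. One way to obtain a threat is to announce that the market will close for good if $A$ ends near $z$, and will work well otherwise. Every agent's risk is then dominated by the same event. We write $\lfloor\cdot\rfloor$ for the coordinatewise integer part.

**Lemma 5.4.** *Let $s\le s'$, $F\in\mathcal F_{s'}$ and $b\in\mathbb R$. Suppose that $\lfloor A_{s'}\rfloor=z$ on $F$ and $z+b\in\mathcal D_{s'}$ on $F^c$. Then there is a threat for $z$ at time $s$ on $\{\mathbb P_s(F)\ge e^{-b}\}$.*

*Proof.* Choose $y'\in\mathcal K_{s'}$ with $y'\ge z+b-\frac12$ on $F^c$, and put $y=U_s(A_{s'}1_F+y'1_{F^c})\in\mathcal K_s$. Then
$$e^{-1}\mathbb P_s(F)\le e^{z^a-y^a}\le\mathbb P_s(F)+e^{1/2-b}\le e\,\mathbb P_s(F).$$
So the numbers $y^a-z^a$ lie in an interval of length $2$. ∎

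Call $[\sigma,\tau]$ a *period of size* $h\ge2$ if $|A_t-A_\sigma|_\infty\le h$ throughout it. Given $\mathcal F_\sigma$, the process $\lfloor A\rfloor$ takes at most $M:=(3h)^N$ values in such a period. Each of these values satisfies $|\hat z-\hat A_t|_\infty\le6h$ throughout the period.

The next lemma is the core of the construction. The planner keeps the distribution of welfare at the average of all outcomes that are still plausible. When an outcome is about to become implausible, she uses its threat in a lottery and removes it from the average.

**Lemma 5.5 (Elimination).** *Let $[\sigma,\tau]$ be a period of size $h$, let $0<\delta<1/M$, and put $p_t(z)=\mathbb P_t(\lfloor A_\tau\rfloor=z)$. Let $(\ell_t)$ be bounded, continuous and adapted, with $\ell_t\le\ell^*$ for a bounded $\mathcal F_\sigma$-measurable $\ell^*$. Suppose that, for every stopping time $s\in[\sigma,\tau]$,*

*a) $\hat A_s-\ell_s\in\mathcal D_s$;*

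*b) every $z$ has a threat at time $s$ on $\{p_s(z)\ge\delta\}$.*

*Then, with $C_0=3N\log3+14$,*
$$\hat A_\sigma-\log\big(\mathbb E_\sigma[e^{\ell_\tau}]+M\delta e^{\ell^*}\big)-4N\log h-C_0\in\mathcal D_\sigma .$$

*Proof.* We may treat $J=\{z:p_\sigma(z)>\delta\}$ as deterministic. Its cardinality $n$ lies between $1$ and $M$. For $z\in J$, let $t(z)$ be the first time at which $p_t(z)=\delta$, capped at $\tau$.

Label $J$ as $z_1,\dots,z_n$ so that the times $s_j=t(z_j)$ satisfy $s_n\le\dots\le s_1$. Break ties by a fixed order, and set $s_{n+1}=\sigma$. The $s_j$ are stopping times and $z_j$ is $\mathcal F_{s_j}$-measurable. The average
$$m_j=\frac1j\sum_{i\le j}\hat z_i$$
is determined by $z_{j+1},\dots,z_n$, so it is $\mathcal F_{s_{j+1}}$-measurable. By continuity, $p_{s_j}(z_j)\ge\delta$. Hence $z_j$ has a threat at time $s_j$.

We claim that
$$m_j+U_{s_j}(-\ell_{s_1})-\log h-8-3\log j\in\mathcal D_{s_j}.\tag{5.3}$$
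For $j=1$ this follows from a) and (5.2). Assume it for $j-1$ and close the market on $[s_j,s_{j-1}]$. Since $m_{j-1}$ is $\mathcal F_{s_j}$-measurable, (K1) gives the same expression at time $s_j$, with $U_{s_j}$ in place of $U_{s_{j-1}}$. Now apply (5.1) with $q=1/j$ and the threat for $z_j$. This replaces $m_{j-1}$ by $m_j$, at a cost of at most
$$\frac2j+\log\frac j{j-1}\le3\log\frac j{j-1}.$$
This proves (5.3).

Take $j=n$, close the market on $[\sigma,s_n]$, and apply (5.2) with $y=A_\sigma$. We obtain
$$\hat A_\sigma-\log\mathbb E_\sigma[e^{\ell_{s_1}}]-3\log M-2\log h-14\in\mathcal D_\sigma .$$
On $\{s_1<\tau\}$, the realized value $z=\lfloor A_\tau\rfloor$ has had $p_t(z)\le\delta$ at some time in the period. By optional stopping, each possible $z$ contributes at most $\delta$ to the conditional probability of this event. So $\mathbb E_\sigma[e^{\ell_{s_1}}]\le\mathbb E_\sigma[e^{\ell_\tau}]+M\delta e^{\ell^*}$. Finally, $3N+2\le4N$. ∎

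### 5.3 All but a small fraction of the gains

For a period of size $h$ we have
$$\mathbb P_\sigma\big(|A_\tau-A_\sigma|_\infty=h,\ G_\tau>G_\sigma-\alpha_*h/2\big)\le Ne^{-\alpha_*h/2}.\tag{5.4}$$
Indeed, $e^{-A^a}$ is a martingale. So, outside an event of this probability, all coordinates of $A_\tau-A_\sigma$ exceed $-\alpha_*h/2$. A coordinate of modulus $h$ is then positive, and $\bar A_\tau-\bar A_\sigma\ge\alpha_*h/2$.

**Proposition 5.6.** *For $0<\varepsilon\le\alpha_*/4$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $\alpha_*$, such that $\hat A_\sigma-\varepsilon G_\sigma-C_\varepsilon\in\mathcal D_\sigma$ for every $\sigma$.*

*Proof.* Fix $h\ge2$ with
$$\varepsilon\alpha_*h/2\ge\log(N+2)+4N\log h+C_0+1,$$
and put $\delta=e^{-h}/M$. By Lemma 5.3 there is $C_\varepsilon>h$ such that
$$A_s+2h+\log(1/\delta)\in\mathcal D_s\quad\text{on }\{G_s\ge C_\varepsilon-h\}.$$
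Call $m$ *valid* if $\hat A_\sigma-\varepsilon G_\sigma-m\in\mathcal D_\sigma$ for all $\sigma$. Large numbers are valid because $(G_t)$ is bounded. It suffices to show that if $m\ge C_\varepsilon+1$ is valid, then so is $m-1$.

On $\{G_\sigma\le C_\varepsilon\}$ we use $A_\sigma\in\mathcal K_\sigma$. Elsewhere let $\tau$ be the first time at which $|A_t-A_\sigma|_\infty=h$. This time is reached because $G_T=0$, and $G_\tau\ge C_\varepsilon-h$.

Every possible value $z$ of $\lfloor A_\tau\rfloor$ satisfies $z\le A_\tau+2h$, so $z+\log(1/\delta)\in\mathcal D_\tau$. Lemma 5.4 gives condition b) of Lemma 5.5. Condition a) holds with $\ell_t=\varepsilon G_t+m$ and $\ell^*=\ell_\sigma+\varepsilon h$. By (5.4),
$$\mathbb E_\sigma[e^{\ell_\tau}]+M\delta e^{\ell^*}\le e^{\ell_\sigma}\Big(e^{-\varepsilon\alpha_*h/2}+(Ne^{-\alpha_*h/2}+e^{-h})e^{\varepsilon h}\Big)\le(N+2)e^{\ell_\sigma-\varepsilon\alpha_*h/2}.$$
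Lemma 5.5 and the choice of $h$ give $\hat A_\sigma-\ell_\sigma+1\in\mathcal D_\sigma$. ∎

### 5.4 All but a logarithm

So far, a threat over a period of size $h$ has required gains of order $h$ to remain at its end. We now obtain threats from much smaller remaining gains. The idea is to support a threat by another one, aimed at an earlier point where more is at stake.

Put $c=\alpha_*/64$. Fix a constant $C_1$ so large that, for all $h\ge2$ and $\ell^*\ge0$, the number $K=C_1(\ell^*+\log h)$ satisfies
$$c^2K\ge\ell^*+\log(2hM)+10.\tag{5.5}$$

**Lemma 5.7.** *Let $[\sigma,\tau]$ be a period of size $h$. Let $\ell^*\ge0$ be a constant such that $\hat A_s-\ell^*\in\mathcal D_s$ for all stopping times $s\in[\sigma,\tau]$. Let $z\in\mathbb Z^N$ satisfy $D:=-\bar z\ge K$. Then, for all stopping times $s\le s'$ in $[\sigma,\tau]$, there is a threat for $z$ at time $s$ on*
$$\{\mathbb P_s(\lfloor A_{s'}\rfloor=z)\ge e^{-cD}\}.$$

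*Proof.* Since $A$ is bounded, only finitely many $z$ matter. We may therefore assume the lemma for all $z'$ with $-\bar z'>D$. The numerical inequalities below follow from (5.5).

▷ *Step 1.* Put $F'=\{\lfloor A_{s'}\rfloor=z\}$. Let $t_1$ be the first time after $s$ at which $\mathbb P_t(F')=\frac12e^{-cD}$, capped at $s'$, and let $F=\{t_1=s'\}$. Then $F\subset F'$. Optional stopping gives
$$\mathbb P_s(F)\ge\tfrac12e^{-cD}\ge e^{-D/2}.$$
Note that $z+D/2=\hat z-D/2$. By Lemma 5.4 on $[s,t_1]$, it suffices to prove
$$\hat z-D/2\in\mathcal D_{t_1}\quad\text{on }F^c.\tag{5.6}$$
If $|A_{t_1}-z|_\infty\le D/8$, this follows from $\hat A_{t_1}-\ell^*\ge\hat z-D/4-\ell^*$. We now work on the rest of $F^c$.

▷ *Step 2.* Let $t_2$ be the first time after $t_1$ at which $|A_t-z|_\infty=D/8$, capped at $s'$. On $F'$ this distance is reached. By the pigeonhole principle there is an $\mathcal F_{t_1}$-measurable $z'$, which we treat as a constant, with
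$$\mathbb P_{t_1}\big(F'\cap\{\lfloor A_{t_2}\rfloor=z'\}\big)\ge\frac{e^{-cD}}{2M}.\tag{5.7}$$
In particular $D/16\le|z'-z|_\infty\le D/8+1$.

On $\{\lfloor A_{t_2}\rfloor=z'\}$, Markov's inequality for $e^{-A^a_{s'}}$ gives $\mathbb P_{t_2}(F')\le e^{z^a+1-z'^a}$. Together with (5.7), this yields
$$z'^a-z^a\le cD+1+\log(2M)\le2cD\quad\text{for all }a.$$
Since $2c<1/16$, some coordinate must satisfy $z'^a-z^a\le-D/16$. Consequently
$$D':=-\bar z'\ge D+\alpha_*D/16-2cD=(1+2c)D .$$

▷ *Step 3.* We have $e^{-cD'}\le e^{-cD}e^{-2c^2D}\le e^{-cD}/(2M)$. By (5.7) and the induction hypothesis for $t_1\le t_2$, there is a threat for $z'$ at time $t_1$. Rule (5.2) gives
$$\hat z'-\ell^*-\log h-8\in\mathcal D_{t_1}.$$
As $\hat z'\ge\hat z-D/4-2$, this proves (5.6). ∎

Let $\Phi(g)$ be the least $m\ge0$ such that $\hat A_\sigma-m\in\mathcal D_\sigma$ on $\{G_\sigma\le g\}$ for every $\sigma$. The function $\Phi$ is bounded, because $(G_t)$ is.

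**Proposition 5.8.** *For $g\ge1$ we have $\Phi(g)\le5N\log g+C$.*

*Proof.* Set
$$\varepsilon=\min\Big(\frac{\alpha_*}4,\frac1{10C_1}\Big),\quad h=\frac{8g}{\alpha_*},\quad \ell^*=\Phi(g+h),\quad K=C_1(\ell^*+\log h),\quad \delta=e^{-cK}.$$
By (5.5), $M\delta e^{\ell^*}\le1/h$.

Let $G_\sigma\le g$. If $G_\sigma\le K$, Proposition 5.6 gives $\hat A_\sigma-\varepsilon K-C_\varepsilon\in\mathcal D_\sigma$. Otherwise let $\tau$ be the first time at which $G_t=K$ or $|A_t-A_\sigma|_\infty=h$.

Every possible value $z$ of $\lfloor A_\tau\rfloor$ has $-\bar z\ge K$. So Lemma 5.7 gives condition b) of Lemma 5.5. Condition a) holds with $\ell_t=\min(\varepsilon G_t+C_\varepsilon,\ell^*)$. Since $G_\sigma-\alpha_*h/2<0$, (5.4) gives
$$\mathbb P_\sigma(G_\tau>K)\le Ne^{-\alpha_*h/2},\qquad\text{and always }G_\tau\le2h .\tag{5.8}$$
Hence $\mathbb E_\sigma[e^{\ell_\tau}]\le(N+1)e^{\varepsilon K+C_\varepsilon}$. Applying Lemma 5.5 and combining the two cases, we get
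$$\Phi(g)\le\tfrac1{10}\big(\Phi(g+h)+\log h\big)+4N\log h+C .$$
Let $m=\sup_{g\ge1}(\Phi(g)-5N\log g)$, which is finite. As $g+h\le9g/\alpha_*$, the last inequality implies $m\le m/10+C$. ∎

It remains to distribute the gains as the complete market would. In the present normalization, the complete-market values (2.1) are $\mathbb E[A_T]$.

**Proposition 5.9.** *Some $y\in\mathcal K_0$ satisfies*
$$\bar y\ge-6N\log(1+G)-C,\qquad |y-\mathbb E[A_T]|_\infty\le C\log(2+G).$$

*Proof.* By (K3), $y-\mathbb E[A_T]$ has a nonpositive weighted average. So it suffices to bound its coordinates from below. The vector $\mathbb E_t[A_T]-A_t$ is nonnegative by Jensen's inequality, and its weighted average is $G_t$. Therefore
$$\hat A_t\ge A_t\ge\mathbb E_t[A_T]-G_t/\alpha_*.\tag{5.9}$$
If $G\le1$, take $y=A_0$. Otherwise use the notation of the previous proof with $\sigma=0$ and $g=G$. By Proposition 5.8, $K\le C\log(2+G)$. If $G\le K$, the claim follows from $\hat A_0-\Phi(G)\in\mathcal D_0$ and (5.9).

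Let $G>K$. For each possible value $z$ of $\lfloor A_\tau\rfloor$, let $y_z$ be a threat for $z$ at time zero if $p_0(z)\ge\delta$, and let $y_z=A_0$ otherwise. By Lemma 4.2, the closure of $\{\hat y:y\in\mathcal K_0\}$ is convex. So some $y'\in\mathcal K_0$ satisfies
$$\hat y'\ge\sum_zp_0(z)\hat y_z-1\ge\sum_zp_0(z)\hat z-3-6hM\delta\ge\mathbb E[\hat A_\tau]-10 .$$
By (5.2),
$$\mathbb E[\hat A_\tau]-\Phi(G)-\log h-16\in\mathcal D_0 .$$
The weighted average of this vector is at least $-6N\log(1+G)-C$. Also $\mathbb E[G_\tau]\le K+C$ by (5.8). So (5.9) bounds its coordinates from below by $\mathbb E[A_T]-C\log(2+G)$. ∎

### 5.5 Proof of Theorem 5.1

We return to the notation of Section 2.

▷ *Proof of i).* For bounded endowments, combine Propositions 5.9 and 3.2 with (2.1).

In general, let $T_n$ be the first time at which $|A_t|_\infty\ge n$, capped at $T$. Apply the bounded case with horizon $T_n$ and scaled endowments $X_n=A_{T_n}$, and close the market after $T_n$. All gains are then $\mathcal F_{T_n}$-measurable. For such a gain $v$ we have $U_0(X^a+v)=U_0(X^a_n+v)$. So the two economies have the same equilibrium prices, gains and risks.

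Almost surely $X_n=X$ for large $n$, and the variables $e^{-X_n^a}=\mathbb E_{T_n}[e^{-X^a}]$ are uniformly integrable. By (2.2), the quantities in (2.1) computed for $X_n$ converge to those for $X$. It suffices to take $n$ large and increase $C$.

▷ *Proof of ii).* Take the equilibrium from i), and let $u=\kappa/|\kappa|$, with $u=0$ where $\kappa=0$. The solution of
$$d\tilde B=\tilde B(1-\tilde B)\langle u,dW^\theta\rangle,\qquad \tilde B_0=\tfrac12,$$
is a $\mathbb P^\theta$-martingale that stays in $(0,1)$. Under the same $\theta$, the payoff $\tilde B_T$ has price $\tilde B$ and gives the same projection $\Pi$. The available gains are therefore unchanged. The strategies $\pi^a|\kappa|/(\tilde B(1-\tilde B))$ produce the same gains as before and clear the market. ∎

## 6 Study of two particular models

### 6.1 Gaussian endowments

**Example 6.1.** Let $N=d+1\ge3$, with $\gamma_a=1$ and equal concern rates. Let $H^a=\langle e^a,W_T\rangle$, where the unit vectors $e^a$ are the vertices of a regular simplex centred at the origin. Then $G=T/2$.

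Suppose that $k<d$ Wiener integrals with deterministic integrands are traded. In the Gaussian equilibrium, $\theta=0$ and agent $a$ keeps the exposure $(I-\Pi_t)e^a$. Since $N^{-1}\sum_ae^a(e^a)^\top=I/d$,
$$L\ge\Big(1-\frac kd\Big)\frac T2 .$$
Theorem 5.1 achieves $L\le6N\log(1+T/2)+C$ with one derivative. For long horizons this beats the Gaussian equilibrium of any $d-1$ such contracts.

### 6.2 Risks revealed scale by scale

**Theorem 6.2.** *For every $k\ge1$ there is $c_k>0$, depending only on $k$, with the following property. Let $k<\min(d,N-1)$, and fix any risk tolerances and concern rates. There is a sequence of economies with bounded endowments and $G\to\infty$ in which every equilibrium of every listing with $k$ derivatives satisfies*
$$L\ge c_kN\log(1+G).$$

In these economies each shock dwarfs all later shocks to the same agents, so future markets cannot compensate for it.

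*Proof.* ▷ *The economy.* Form $m=\lfloor(N-1)/(k+1)\rfloor\ge N/(2k+2)$ disjoint groups of $k+1$ agents, none containing agent $N$. Divide $[0,T]$ into intervals $I_{ij}$, for $i\le m$ and $j\le n$, in lexicographic order. Let $\epsilon^l_{ij}$ be the sign of the increment of $W^l$ over $I_{ij}$.

Put $R_j=\Gamma^{n-j}/\alpha_*$, where $\Gamma\ge2$ will depend only on $k$. If $a$ is the $l$-th member of group $i$, set
$$\Xi^a=\sum_{j=1}^nR_j\epsilon^l_{ij}.$$
For all other agents set $\Xi^a=0$. Take $X=\hat\Xi$, so that $\bar X=0$ and $G\le4\Gamma^{n-1}/\alpha_*$.

By Proposition 3.2 and (3.2), every equilibrium satisfies
$$L=\frac12\sum_{i,j}\delta_{ij},\qquad \delta_{ij}=\mathbb E\int_{I_{ij}}(|\bar Z|^2+|r|^2)\,dt .$$
We bound each $\delta_{ij}$ from below by a constant depending only on $k$.

▷ *Differences between agents.* By (3.2), the drift of $Y^a-Y^N$ is
$$\langle Z^a-Z^N,\bar Z\rangle+\tfrac12(|r^a|^2-|r^N|^2)=\big\langle Z^a-Z^N,\ \bar Z+\tfrac12(r^a+r^N)\big\rangle .$$
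So $Y^a-Y^N$ is a bounded martingale under an equivalent measure, with terminal value $\Xi^a$.

Fix $i,j$, write $I=I_{ij}$ and $\delta=\delta_{ij}$, and assume $\delta\le1$. For the $l$-th member $a$ of group $i$, define on $I$
$$y=R_j^{-1}\Big(Y^a-Y^N-\sum_{j'<j}R_{j'}\epsilon^l_{ij'}\Big),\qquad \zeta=R_j^{-1}(Z^a-Z^N).$$
Then $|y|\le2$, and $|y-\epsilon_{ij}^l|\le1/(\Gamma-1)$ at the end of $I$. Since $|r^a|^2+|r^N|^2\le R_j|r|^2$, the drift of $y$ is bounded in modulus by $|\bar Z||\zeta|+|r|^2/2$. For the same reason, $|\zeta-\Pi\zeta|^2\le2|r|^2$.

▷ *Comparison with the revealed signs.* Write $d\,\mathbb E_t[\epsilon^l_{ij}]=\mu^l\,dW^l$. Then $\mu^l>0$ inside $I$, and $\mathbb E\int_I(\mu^l)^2dt=1$. Let $e_l$ be the $l$-th basis vector and put $x^2=\mathbb E\int_I|\zeta-\mu^le_l|^2dt$. Itô's formula for $(y_t-\mathbb E_t[\epsilon^l_{ij}])^2$ gives
$$x^2\le(\Gamma-1)^{-2}+6\sqrt\delta\,(x+1)+3\delta .$$
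It follows that $x^2\le2(\Gamma-1)^{-2}+54\sqrt\delta$. Hence
$$\mathbb E\int_I(\mu^l)^2|e_l-\Pi e_l|^2dt\le2x^2+4\delta\le4(\Gamma-1)^{-2}+112\sqrt\delta .$$
As $\Pi$ has rank at most $k$, we have $\sum_{l\le k+1}|e_l-\Pi e_l|^2\ge1$. Summing over $l$ yields
$$\mathbb E\int_I\min_{l\le k+1}(\mu^l)^2dt\le(k+1)\big(4(\Gamma-1)^{-2}+112\sqrt\delta\big).$$
By Brownian scaling, the left-hand side is a positive number that depends only on $k$. Choosing $\Gamma$ large gives $\delta_{ij}\ge\delta_k$, for some $\delta_k\in(0,1]$ depending only on $k$.

Thus $L\ge mn\delta_k/2$, while $\log(1+G)\le2n\log\Gamma$ for large $n$. This proves the inequality. Applied to the closed market, the bound on $L$ also shows that $G\to\infty$. ∎

## 7 Conclusion

For entropic agents in a Brownian economy, counting securities is a poor guide to how much risk can be shared. One well-designed derivative leaves a loss of order at most $N\log G$, uniformly in the number of risks and in the concern rates. No fixed number of derivatives below $\min(d,N-1)$ improves this worst-case order. The mechanism is that the planner's control over future markets acts as a system of contingent transfers, which the agents carry out through voluntary trade.

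The design is not a practical one. It needs full knowledge of the economy and a commitment to close useful markets on rare events. Its contracts are path dependent, we have not estimated their number, and the bound is informative only when $G$ is large.

Three questions remain open. We do not know whether the single derivative of Theorem 5.1 ii) can be chosen with a unique equilibrium. We do not know whether the result extends to general BSDE risk measures. Nor do we know whether it holds when the endowments also depend on an exogenously priced stock, as they do in [BLdR17].

## Appendix A: Stochastic analysis, notation and base results

The space $\mathcal H_{BMO}$ consists of the predictable processes $Z$ for which $\mathbb E_t\int_t^T|Z|^2ds$ is bounded uniformly over stopping times $t$. For such $Z$, the variable $\int_0^T|Z|^2ds$ has all moments.

If $\vartheta\in\mathcal H_{BMO}$, then $\mathcal E(-\int\langle\vartheta,dW\rangle)$ is the density process of an equivalent measure $\mathbb P^\vartheta$. The space $\mathcal H_{BMO}$ is the same under $\mathbb P$ and $\mathbb P^\vartheta$. By the reverse Hölder inequality, so is the class of random variables with all moments. See [Kaz94, Chapters 2 and 3]. Every $\mathbb P^\vartheta$-martingale is a stochastic integral against $W^\vartheta$.

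On an interval $[\sigma,\tau]$, and under a given $\mathbb P^\vartheta$, put
$$[g]=\sup_t\Big\|\mathbb E^\vartheta_t\int_t^\tau|g|\,ds\Big\|_{L^\infty},\qquad \|Z\|=\big[|Z|^2\big]^{1/2},$$
with the supremum taken over stopping times in $[\sigma,\tau]$. The Cauchy–Schwarz inequality gives $[\,|Z||Z'|\,]\le\|Z\|\|Z'\|$.

If $\eta$ is bounded and $[g]<\infty$, the scalar equation $dR=g\,dt+\langle Z,dW^\vartheta\rangle$ with $R_\tau=\eta$ has a unique bounded solution. Conditional expectation and Itô's formula for $R^2$ give
$$\big\|\sup_t|R_t|\big\|_{L^\infty}+\|Z\|\le3\big(\|\eta\|_{L^\infty}+[g]\big).\tag{A.1}$$

Khasminskii's lemma states that $\mathbb E^\vartheta_t\exp\int_t^\tau|g|\,ds\le(1-[g])^{-1}$ when $[g]<1$. Suppose that $dR=g\,dt+\langle Z,dW^\vartheta\rangle$ with $[g]+\|Z\|^2\le\varepsilon\le1/4$. The Cauchy–Schwarz inequality, applied with the supermartingale $\mathcal E(2\int\langle Z,dW^\vartheta\rangle)$, then yields
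$$\mathbb E^\vartheta_t\big[e^{R_\tau-R_t}\big]\le(1-2\varepsilon)^{-1/2}\le e^{2\varepsilon}.\tag{A.2}$$
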